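\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}[Thm]{Example}
\newcommand{\dd}{\,{\mathrm d}}
\newcommand{\ee}{{\mathrm e}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Information loss of finite designs in linear regression driven by a Gaussian sheet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a linear regression driven by a Wiener or an Ornstein--Uhlenbeck sheet, Baran and Sikolya found the maximum likelihood estimator based on observing a whole domain $G$ bounded by four continuous, strictly monotone arcs. We determine how much Fisher information must be lost if only $n$ freely chosen points of $G$ are observed. For $C^3$ regression functions the minimal loss is $(\Lambda^2+o(1))/n$, where $\Lambda$ is an explicit boundary integral. If $\Lambda>0$, all asymptotically optimal designs concentrate on the boundary, with an explicit density. These facts come from a two-sided comparison of the design problem with the approximation of $G$ from inside by a staircase with $n$ corners. The comparison also shows that singular boundaries are more favorable than smooth ones. For the shift of a stationary Ornstein--Uhlenbeck sheet we construct domains with loss of exact order $n^{-\vartheta}$ for each $1\le\vartheta<2$, and domains with the smallest possible order $n^{-2}\log n$.
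\end{abstract}

\section{Introduction}

The standard Wiener sheet $W$ and its relatives are among the few Gaussian random fields whose likelihood can be written down for observations filling a planar region. Besides $W$ we deal with the stationary Ornstein--Uhlenbeck sheet $\widetilde X$, the centered Gaussian field with
\[
 {\mathsf E}\widetilde X(s,t)\widetilde X(s',t')=\frac{\sigma^2}{4\alpha\beta}\,\ee^{-\alpha|s-s'|-\beta|t-t'|},\qquad \alpha,\beta,\sigma>0,
\]
and with the zero start Ornstein--Uhlenbeck sheet
\[
 X(s,t)=\sigma\int_0^s\!\!\int_0^t \ee^{\alpha(u-s)+\beta(v-t)}\dd W(u,v),\qquad \alpha,\beta\ne0,\ \sigma>0 .
\]
Let $U$ be one of these three fields, with known covariance, and let
\begin{equation}\label{model}
 Z(s,t)={\mathbf m}^\top g(s,t)+U(s,t),
\end{equation}
where $g=(g_1,\dots,g_p)^\top$ is known and ${\mathbf m}\in\mathbb R^p$ is to be estimated.

Extending work of \citet{arato} and \citet{bpz03,bpz11}, \citet{bs} obtained the maximum likelihood estimator (MLE) of ${\mathbf m}$ and its information matrix when $Z$ is observed on a domain $G$ bounded by four monotone arcs. Their estimator integrates partial derivatives of $Z$ along the boundary, although $Z$ is not differentiable, and it needs infinitely many observations. It is natural to ask how closely its precision can be approached with $n$ values of $Z$.

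On an interval this is the design problem of \citet{sy}. For errors of Brownian type and smooth regression functions they found that the best designs lose information at the rate $n^{-2}$, and they gave the constant and the optimal density of points; see \citet{ritter} for extensions. For random fields the problem was taken up by \citet{ylv} and \citet{mw}. On a square it amounts to optimal cubature for functions of mixed smoothness, where the squared error has order $n^{-2}\log n$ \citep{woz,dtu}. Much less is known about such functions on other domains \citep[Section 4]{novak}. Optimal designs for Ornstein--Uhlenbeck sheets have been found within special classes, such as monotonic sets \citep{bst} and grids \citep{bss,baran}, and \citet{dpz} compared discrete with continuous observation on a square numerically. We know of no earlier result giving even the order of the loss for unrestricted designs on the domains of \citet{bs}.

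In this paper we show that on these domains the boundary governs the answer. Theorem \ref{main} bounds the minimal loss from both sides by the weighted area that the best inscribed staircase with about $n$ corners fails to cover. Its main point is the lower bound: no arrangement of points and weights does essentially better than a staircase, which spends two observations on each step. For $C^3$ regression functions this gives the limit of $n$ times the minimal loss and, when the limit is positive, the limit distribution of the optimal points. No smoothness of the boundary is needed. For example, for the shift of $\widetilde X$ with $\alpha=\beta=\sigma=1$ on a disc of radius one, the best $n$-point design has efficiency
\[
 1-\frac{0.758\ldots}{n}+o\Big(\frac1n\Big).
\]
For the same shift on domains with singular boundaries we obtain every order $n^{-\vartheta}$ with $1<\vartheta<2$, and also the order $n^{-2}\log n$ known from the square. Section \ref{sec2} states the results and Section \ref{sec3} contains examples. The proofs are collected in the Appendix.

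\section{Models and designs}\label{sec2}

Let $0<a<c$ and $b_1,b_2\in(a,c)$. Let $\gamma_-,\gamma_+:[a,c]\to(0,\infty)$ be continuous, equal at $a$ and at $c$, with $\gamma_-<\gamma_+$ on $(a,c)$. Suppose that $\gamma_-$ decreases strictly on $[a,b_1]$ and increases strictly on $[b_1,c]$, while $\gamma_+$ increases strictly on $[a,b_2]$ and decreases strictly on $[b_2,c]$. Put
\[
 G:=\{(s,t):a\le s\le c,\ \gamma_-(s)\le t\le\gamma_+(s)\}.
\]
As in \citet{bs}, the boundary $\Gamma$ consists of the lower left arc $\Gamma_{12}$, the lower right arc $\Gamma_1$, the upper left arc $\Gamma_2$ and the upper right arc $\Gamma_0$. The arc $\Gamma_j$ is the graph of a monotone function $\gamma_j$ on an interval $\mathcal I_j$, and $\gamma_j'$ denotes its derivative, which exists almost everywhere. The functions $g_1,\dots,g_p$ are assumed linearly independent on $G$. We write $g\in C^k$ if they are $k$ times continuously differentiable in a neighborhood of $G$.

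Let $A$ be the Fisher information matrix on ${\mathbf m}$ of $\{Z(x):x\in G\}$. A \emph{design} is a finite set $\xi\subset G$, and $A_\xi$ is the information matrix of $\{Z(x):x\in\xi\}$. For a fixed positive semidefinite matrix $M$, the loss of $\xi$ and the minimal loss are
\[
 \Delta(\xi):=\tr M(A-A_\xi),\qquad \Delta_n:=\inf_{|\xi|\le n}\Delta(\xi).
\]
As $A_\xi\to A$, the choice $M=A^{-2}$ makes $\Delta(\xi)$ asymptotic to the excess mean squared error $\tr A_\xi^{-1}-\tr A^{-1}$ of the discrete MLE. The choice $M=A^{-1}$ makes it asymptotic to $\log\det A-\log\det A_\xi$.

A \emph{staircase} $\pi=(\pi_j)$ consists of partitions of the four intervals $\mathcal I_j$ into subintervals, called \emph{steps}, and $|\pi|$ is the total number of steps. The points of $\Gamma_j$ over the endpoints of the steps of $\pi_j$ are its \emph{nodes}. To a step $J\in\pi_j$ with interior $J^\circ$ we attach the curvilinear triangle
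\[
 T_J:=\begin{cases}
 \{(s,t):s\in J^\circ,\ \gamma_j(s)<t<\max_J\gamma_j\},& j\in\{12,1\},\\
 \{(s,t):s\in J^\circ,\ \min_J\gamma_j<t<\gamma_j(s)\},& j\in\{2,0\}.
 \end{cases}
\]
The straight sides of these triangles form a closed polygonal line with at most $2|\pi|$ corners. For a family $w=(w_j)$ of continuous functions $w_j:\mathcal I_j\to[0,\infty)$ and real $N\ge4$, let
\[
 S(\pi,w):=\sum_j\sum_{J\in\pi_j}\iint_{T_J}w_j(s)^2\dd s\dd t,\qquad S_N(w):=\inf_{|\pi|\le N}S(\pi,w).
\]

We begin with the case $U=W$. The relevant weights are
\begin{equation}\label{weights}
 w_j(s):=\big|M^{1/2}(L_jg)(s,\gamma_j(s))\big|,
\end{equation}
where $|\cdot|$ is the Euclidean norm and
\begin{equation}\label{ops}
\begin{aligned}
 L_0&:=\partial_1\partial_2, & L_1&:=\partial_1(\partial_2-1/t),\\
 L_2&:=(\partial_1-1/s)\partial_2,\qquad & L_{12}&:=(\partial_1-1/s)(\partial_2-1/t).
\end{aligned}
\end{equation}
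Throughout, $C$ denotes positive constants which depend only on $G$, $M$ and the model.

\begin{Thm}\label{main}
Let $U=W$ and $0<\eps<1$. If $g\in C^2$, then for all large $n$
\begin{equation}\label{lower}
 \Delta_n\ge(1-\eps)\,S_{(1+\eps)n/2}\big((w-\eps)_+\big)-C\ee^{-\sqrt n}.
\end{equation}
If $g\in C^3$, then
\begin{equation}\label{upper}
 \Delta_n\le(1+\eps)\,S_{(1-\eps)n/2}(w+\eps)+o(1/n),
\end{equation}
and if $g\in C^6$, the last term can be replaced by $O(n^{-2}\log n)$.
\end{Thm}

Let $\lambda$ be the measure on $\Gamma$ given on $\Gamma_j$ by $w_j(s)|\gamma_j'(s)|^{1/2}\dd s$. Its total mass is
\begin{equation}\label{Lambda}
 \Lambda:=\sum_j\int_{\mathcal I_j}w_j(s)\sqrt{|\gamma_j'(s)|}\dd s<\infty .
\end{equation}

\begin{Thm}\label{sharp}
If $U=W$ and $g\in C^3$, then
\[
 \lim_{n\to\infty}n\Delta_n=\Lambda^2 .
\]
If moreover $\Lambda>0$ and the designs $\xi_n$ satisfy $|\xi_n|\le n$ and $n\Delta(\xi_n)\to\Lambda^2$, then $n^{-1}\sum_{x\in\xi_n}\delta_x$ converges weakly to $\lambda/\Lambda$.
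\end{Thm}

The designs in the proof consist of the corners of a staircase and a vanishing fraction of further points.

If all $\gamma_j$ are singular functions, then $\Lambda=0$, and Theorem \ref{main} gives finer information. For $0<\varrho\le1/2$ let $F_\varrho$ be the increasing homeomorphism of $[0,1]$ with
\[
 F_\varrho(u/2)=\varrho F_\varrho(u),\qquad F_\varrho((1+u)/2)=\varrho+(1-\varrho)F_\varrho(u).
\]
It is singular for $\varrho<1/2$ \citep{salem}. Let $G_\varrho$ be the domain with $\gamma_\pm(s)=2\pm F_\varrho(1-|s-2|)$, $1\le s\le3$, and define $\vartheta=\vartheta(\varrho)$ by
\begin{equation}\label{theta}
 (\varrho/2)^{1/(1+\vartheta)}+((1-\varrho)/2)^{1/(1+\vartheta)}=1 .
\end{equation}
As $\varrho$ decreases from $1/2$ to $0$, the exponent $\vartheta$ increases continuously from $1$ to $\infty$.

\begin{Thm}\label{rates}
Let $U=W$ and $g\in C^6$. Suppose that the weights $w_j$ have no zeros and that $M^{1/2}\partial_1^2\partial_2^2g$ does not vanish identically on $G$. Then for all large $n$
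\begin{equation}\label{order}
 C^{-1}\Big(S_n(1)+\frac{\log n}{n^2}\Big)\le\Delta_n\le C\Big(S_{n/4}(1)+\frac{\log n}{n^2}\Big).
\end{equation}
If $G=G_\varrho$, then $\Delta_n\asymp n^{-\vartheta}$ for $1\le\vartheta<2$, and $\Delta_n\asymp n^{-2}\log n$ for $\vartheta\ge2$.
\end{Thm}

We turn to the Ornstein--Uhlenbeck sheets. Here the Fisher information $A$ is $\alpha\beta/\sigma^2$ times the matrix denoted by $A$ in \citet{bs}. For $U=\widetilde X$ put $\kappa_1:=\alpha$ and $\kappa_2:=\beta$. For $U=X$ put $\kappa_1:=\alpha\coth(\alpha s)$ and $\kappa_2:=\beta\coth(\beta t)$.

\begin{Thm}\label{OU}
Theorems \ref{main}--\ref{rates} hold for $U=\widetilde X$ and for $U=X$, provided that \eqref{ops} is replaced by
\begin{align*}
 L_0&:=\sigma^{-1}(\partial_1+\alpha)(\partial_2+\beta), & L_1&:=\sigma^{-1}(\partial_1+\alpha)(\partial_2-\kappa_2),\\
 L_2&:=\sigma^{-1}(\partial_1-\kappa_1)(\partial_2+\beta), & L_{12}&:=\sigma^{-1}(\partial_1-\kappa_1)(\partial_2-\kappa_2),
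\end{align*}
and $\partial_1^2\partial_2^2$ is replaced by $(\partial_1^2-\alpha^2)(\partial_2^2-\beta^2)$.
\end{Thm}

\begin{Rem}
By a standard Bayesian argument, sequential sampling and nonlinear estimators do not help. Take $M=A^{-2}$ and the prior $\mathcal N(0,vI_p)$. After $n$ sequentially chosen points $\xi$ the posterior covariance is $(A_\xi+I_p/v)^{-1}$. Since $B\mapsto\tr B^{-1}$ is convex, its trace is at least $\tr A^{-1}+\Delta_n-\tr A^{-2}/v$. Let $v\to\infty$ and compare with the MLE on a nearly optimal design. For $g\in C^3$, the minimax mean squared error over all such procedures is thus $\tr A^{-1}+(\Lambda^2+o(1))/n$.
\end{Rem}

\begin{Rem}\label{grid}
Grids are far from optimal when $\Lambda>0$. For $g\in C^2$, a design with $k$ distinct abscissae has loss at least $(\Lambda^2-o(1))/(4k)$ as $k\to\infty$; see Section \ref{A3}. Hence $n$ points obtained by intersecting $G$ with a fine axis-parallel square lattice lose at least a constant times $n^{-1/2}$.
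\end{Rem}

\begin{Rem}
The geometric side of Theorem \ref{main} is classical. The quantity $S_N(w)$ is a weighted one-sided quantization error of the measures $|{\mathrm d}\gamma_j|$. Its asymptotics are a version of Zador's theorem, and \eqref{theta} is the equation for the quantization dimension of a self-similar measure; see \citet{gl}, and \citet{knz} for general measures. The density $|\gamma'|^{1/2}$ for optimal staircases under smooth curves also appears in \citet{abbz}. We include short proofs of the versions we need. The new step is the reduction of the design problem to this geometric one. For positive weights, the condition $\Lambda=0$ says that ${\mathrm d}s$ and ${\mathrm d}t$ are mutually singular along $\Gamma$. This is the criterion of \citet{dw} for the sharp Markov property of $W$ across a rectifiable Jordan curve.
\end{Rem}

\section{Examples}\label{sec3}

\begin{Ex}
Example 3.1 of \citet{bs} has $U=W$, $g=(s^2+t^2,\,s+t,\,st)^\top$, and $G$ the disc of radius $2$ about $(6,6)$. Here
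\begin{align*}
 L_0g&=(0,0,1)^\top, & L_1g&=-(2s/t,\,1/t,\,0)^\top,\\
 L_2g&=-(2t/s,\,1/s,\,0)^\top, & L_{12}g&=-(s/t+t/s,\,0,\,0)^\top .
\end{align*}
For every positive definite $M$ all four weights are positive. So the minimal loss has exact order $1/n$, and the limit distribution of the optimal points is supported on the whole circle.
\end{Ex}

\begin{Ex}
Let $Z=m+\widetilde X$ and $M=1$. Then $w_j\equiv\alpha\beta/\sigma$ on every domain. On a disc of radius $r$,
\[
 \Lambda=\frac{\alpha\beta r}{\sigma}\int_0^{2\pi}\sqrt{|\sin u\cos u|}\dd u=\frac{2\alpha\beta r}{\sigma}\,{\mathrm B}\Big(\frac34,\frac34\Big)=3.3888\ldots\times\frac{\alpha\beta r}{\sigma},
\]
where ${\mathrm B}$ is the beta function. The polar angle $u$ of the optimal points has limiting density proportional to $|\sin 2u|^{1/2}$. Formula (2.6) of \citet{bs} gives
\[
 A=\frac{\alpha\beta}{\sigma^2}\big(4+4(\alpha+\beta)r+\alpha\beta\pi r^2\big).
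\]
For $\alpha=\beta=\sigma=r=1$ we get $\Lambda^2/A=11.484\ldots/(12+\pi)=0.758\ldots$, the number quoted in the Introduction.
\end{Ex}

\begin{Ex}
The same model satisfies the assumptions of the Ornstein--Uhlenbeck version of Theorem \ref{rates} on every domain. Its minimal loss therefore always lies between constant multiples of $n^{-2}\log n$ and $n^{-1}$. The domain $G_{1/2}$ is a square standing on a vertex, and there $\Delta_n\sim16\alpha^2\beta^2/(\sigma^2n)$. Equation \eqref{theta} gives $\vartheta=2$ exactly when $\varrho(1-\varrho)=1/54$. Hence the domains $G_\varrho$ with $1/54<\varrho(1-\varrho)<1/4$ realize all orders $n^{-\vartheta}$, $1<\vartheta<2$, and those with $\varrho(1-\varrho)\le1/54$ realize $n^{-2}\log n$.
\end{Ex}

\appendix
\section{Appendix}

\subsection{Preliminaries}

Until Section \ref{A5} we have $U=W$ and $g\in C^2$. After multiplication by a cutoff function, $g$ has compact support in $(0,\infty)^2$. Norms and scalar products without a subscript are those of $L^2(\mathbb R_+^2)$. For $x=(x_1,x_2)$ let $\chi_x$ be the indicator of $[0,x_1]\times[0,x_2]$, so that $W(x)=\int\chi_x\dd W$. Let $\mathcal H$ be the closed span of $\{\chi_x:x\in G\}$.

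\paragraph{The loss as an approximation error.}
Put $t_0:=\gamma_-(b_1)$ and $t_1:=\gamma_+(b_2)$. For $t_0\le t\le t_1$ let $\eta(t)$ be the smallest $s$ with $(s,t)\in G$. Define
\[
 G^\downarrow:=\{a<s<c,\ 0<t<\gamma_-(s)\},\qquad G^\leftarrow:=\{t_0<t<t_1,\ 0<s<\eta(t)\},
\]
\[
 \Phi:=\partial_1\partial_2g,\qquad q(s):=\frac{(g-s\partial_1g)(s,\gamma_-(s))}{s^2\gamma_-(s)},\qquad z(t):=\frac{\partial_2g(\eta(t),t)}{\eta(t)} .
\]
Let $y(s):=-sq(s)$ on $(a,b_1)$ and $y(s):=\partial_1g(s,\gamma_-(s))/\gamma_-(s)$ on $[b_1,c)$. Finally, put
\begin{equation}\label{phi}
\begin{aligned}
 \phi&:=\Phi\one_G+y(s)\one_{G^\downarrow}+z(t)\one_{G^\leftarrow}+R,\\
 R&:=\frac{g(b_1,t_0)}{b_1t_0}\chi_{(b_1,t_0)}+\int_a^{b_1}q(u)\chi_{(u,\gamma_-(u))}\dd u .
\end{aligned}
\end{equation}
This is the kernel obtained by writing the statistic $\zeta$ of \citet[formula (2.3)]{bs} as a Wiener integral. We verify the two properties that we use.

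\begin{Lem}
The components of $\phi$ lie in $\mathcal H$, and $\langle\phi,\chi_x\rangle=g(x)$ for $x\in G$.
\end{Lem}

\begin{proof}
The space $\mathcal H$ contains the indicators of all axis-parallel rectangles in $G$. As $\Gamma$ is a null set, it contains $L^2(G)$. If $J\times\{t\}\subset G$ for an interval $J$, then $\one_{J\times[0,t]}\in\mathcal H$, hence $\one_J(s)\one_{G^\downarrow}\in\mathcal H$. By approximation the second term of $\phi$ is in $\mathcal H$, and similarly so is the third. For $R$ this is clear.

The function $F(x):=\langle\phi,\chi_x\rangle$ is Lipschitz, and almost everywhere $\partial_1F=\int_0^t\phi(s,v)\dd v$ and $\partial_2F=\int_0^s\phi(u,t)\dd u$. Let $(s,t)$ be interior to $G$. In $\partial_2F$ the terms with $\Phi$ and $z$ add up to $\partial_2g(s,t)$. The terms with $y$ and $R$ vanish if $t>\gamma_-(a)$, and equal $\mp\int_a^{\eta(t)}uq(u)\dd u$ otherwise. So $\partial_2F=\partial_2g$.

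In $\partial_1F$ the terms with $\Phi$ and $y$ add up to $\partial_1g(s,t)$ if $s>b_1$, and the others then vanish. If $s<b_1$, they add up to $\partial_1g(s,t)-g(s,\gamma_-(s))/s$, and the others give
\[
 \frac{g(b_1,t_0)}{b_1}+\int_s^{b_1}q(u)\gamma_-(u)\dd u+\int_{t_0}^{\gamma_-(s)}z(v)\dd v=\frac{g(s,\gamma_-(s))}s ,
\]
because ${\mathrm d}(g/s)=-q\gamma_-\dd s+z\dd t$ along the rectifiable arc $\Gamma_{12}$. So $\partial_1F=\partial_1g$, and $F-g$ is constant on $G$. At $(b_1,t_0)$ the contributions of $y$ and $q$ to $F$ cancel, and $F=g$.
\end{proof}

By the reproducing kernel formula for Fisher information \citep{parzen}, $A$ is therefore the Gram matrix of the components of $\phi$. Likewise $A_\xi$ is the Gram matrix of their projections onto the span of $\{\chi_x:x\in\xi\}$. Replace $g$ by $M^{1/2}g$; linear independence will not be used again. Then $w_j=|L_jg|$ on $\Gamma_j$, and
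\begin{equation}\label{dist}
 \Delta(\xi)=\min_{c_x\in\mathbb R^p}\Big\|\phi-\sum_{x\in\xi}c_x\chi_x\Big\|^2 .
\end{equation}

\paragraph{Four difference operators.}
The following operators let us treat the four arcs alike. Put
\[
 P_1f(s,t):=\frac1a\int_0^af(u,t)\dd u,\qquad P_2f(s,t):=\frac1{t_0}\int_0^{t_0}f(s,v)\dd v,
\]
and $D_0:=1$, $D_1:=1-P_2$, $D_2:=1-P_1$, $D_{12}:=D_1D_2$. For $x\in G$,
\begin{equation}\label{Dchi}
\begin{aligned}
 D_0\chi_x(s,t)&=\one\{x_1\ge s,\ x_2\ge t\}, & D_1\chi_x(s,t)&=-\one\{x_1\ge s,\ x_2<t\},\\
 D_2\chi_x(s,t)&=-\one\{x_1<s,\ x_2\ge t\},\quad & D_{12}\chi_x(s,t)&=\one\{x_1<s,\ x_2<t\}.
\end{aligned}
\end{equation}
Thus $D_j$ detects the points $x$ in the quadrant at $(s,t)$ that opens towards $\Gamma_j$. Since $\gamma_j$ is monotone,
\begin{equation}\label{local}
 J\in\pi_j,\ (s,t)\in T_J,\ x\in G,\ D_j\chi_x(s,t)\ne0\quad\Longrightarrow\quad x\in\overline{T_J},\ x_1\in J^\circ .
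\end{equation}
Let $K_0:=\Phi$, $K_1:=\Phi-y(s)$, $K_2:=\Phi-z(t)$ and $K_{12}:=\Phi-y(s)-z(t)$. At interior points of $G$ lying inside the bounding rectangle of $\Gamma_j$, formulas \eqref{phi} and \eqref{Dchi} give
\[
 D_j\phi=K_j\quad(j\ne12),\qquad D_{12}\phi=K_{12}+\int_{\eta(t)}^sq(u)\dd u .
\]
There both $K_j$ and $D_j\phi$ are uniformly continuous, with boundary values $L_jg$ on $\Gamma_j$.

The \emph{mesh} of a staircase is the largest diameter of its triangles. Write $V_j:=\bigcup_{J\in\pi_j}T_J$. Adding nodes shrinks the sets $V_j$, so it does not increase $S(\pi,w)$.

\begin{Lem}\label{fine}
Let $\eps>0$. Every staircase of sufficiently small mesh has these properties.
\begin{itemize}
\item[(a)] The triangles are pairwise disjoint subsets of $G$.
\item[(b)] On $V_j$ both $|K_j|$ and $|D_j\phi|$ differ from $w_j(s)$ by at most $\eps$.
\item[(c)] $\sum_j\|D_jf\|^2_{L^2(V_j)}\le(1+\eps)\|f\|^2$ for every $f\in L^2(\mathbb R_+^2;\mathbb R^p)$.
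\end{itemize}
\end{Lem}

\begin{proof}
Over $[a,b_1\wedge b_2]$ the line $t=\gamma_\pm(a)$ separates the lower triangles from the upper ones. Over $[b_1\vee b_2,c]$ the line $t=\gamma_\pm(c)$ does so. In between, $\gamma_+-\gamma_-$ is bounded away from zero. This proves (a), and (b) follows by uniform continuity. If the mesh is $h$, all horizontal and vertical sections of $V_j$ have length at most $h$. By the Cauchy--Schwarz inequality, $P_1f$, $P_2f$ and $P_1P_2f$ then have norm at most $C\sqrt h\,\|f\|$ in $L^2(V_j)$. Together with (a) this gives (c).
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\paragraph{The lower bound.}
The term $c_x\chi_x$ jumps across a long vertical segment, while $\phi$ does not. So either $c_x$ is small, or a second design point with almost the same abscissa cancels the jump. The next lemma uses this to turn an arbitrary design into a staircase with half as many steps. Applied with $\eps/6$ in place of $\eps$, it gives \eqref{lower}.

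\begin{Lem}\label{key}
Let $0<\eps<1/4$. For all large $n$ and every design $\xi$ with $|\xi|\le n$ there is a staircase $\pi$ with
\begin{equation}\label{keyineq}
 S\big(\pi,(w-2\eps)_+\big)\le(1+2\eps)\Delta(\xi)+C\ee^{-\sqrt n}
\end{equation}
and with the following property. To all but at most $3\eps n$ of its nodes one can assign disjoint pairs of points of $\xi$, each pair lying within distance $C\eps$ of its node. In particular, $|\pi|\le(1/2+3\eps)n$.
\end{Lem}

\begin{proof}
Let $\psi=\sum c_x\chi_x$ attain the minimum in \eqref{dist}. Put $f:=\phi-\psi$ and $E:=\|f\|^2+\ee^{-\sqrt n}$. There is a constant $C_0$, depending only on $G$, such that $\big\||D_0f|+|D_1f|\big\|_{L^2(G)}\le C_0\sqrt E$. Set
\[
 \kappa:=\frac{2C_0^2E}{\eps^4n}.
\]
We also use a number $\tau\in(0,\eps)$, to be chosen small depending on $\eps$, $G$ and $g$, but not on $n$ or $\xi$.

\emph{Step 1: bands.} Let $\ell:=\gamma_+-\gamma_-$. For large $n$ there are $a'\in(a,b_1\wedge b_2)$ and $c'\in(b_1\vee b_2,c)$ with $\ell(a')=\ell(c')=\ee^{-\sqrt n}$. Divide $[a',c']$ into $O(\sqrt n)$ intervals $I$, with $b_1$ and $b_2$ among the endpoints, such that
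\begin{equation}\label{slab}
 |I|\le\tau,\qquad \max_I\gamma_\pm-\min_I\gamma_\pm\le\tau\ell_I,\qquad\text{where }\ell_I:=\min_I\ell .
\end{equation}
This is possible. On $[a',b_1\wedge b_2]$ both $\gamma_+$ and $-\gamma_-$ increase, so for the second condition it suffices to cut whenever $\ell$ has grown by the factor $1+\tau$. The same applies on the right. The middle part and the first condition need only $O(1)$ further cuts.

The points of $\Gamma$ over $a$, $c$ and the endpoints of these intervals are the first nodes of $\pi$. For large $n$ the mesh is at most $C\tau$. So for small $\tau$, Lemma \ref{fine} applies to this staircase and to all its refinements. The triangles over $[a,a']$ and $[c',c]$ have total area at most $C\ee^{-\sqrt n}$.

To each $I$ attach a lower and an upper \emph{band},
\[
 \{s\in I^\circ,\ \gamma_-(s)\le t\le t_I^-+\eps\ell_I\},\qquad \{s\in I^\circ,\ t_I^+-\eps\ell_I\le t\le\gamma_+(s)\},
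\]
where $t_I^-:=\max_I\gamma_-$ and $t_I^+:=\min_I\gamma_+$. Since $\tau+\eps<1/2$, the bands are disjoint subsets of $G$. Each has diameter at most $C\eps$.

\emph{Step 2: clusters.} Fix a band $B$ over $I$ and put $\delta_I:=\kappa/(\eps\ell_I)$. To each $x\in\xi\cap B$ attach the interval $[x_1-\delta_I,x_1+\delta_I]$. Call $x$ \emph{isolated} if its interval lies in $I^\circ$ and meets the interval of no other point of $\xi\cap B$. Take the union of the intervals of the non-isolated points, intersect it with $I$, and call the components the \emph{clusters} of $B$. At most two clusters contain an endpoint of $I$. Every other cluster contains the abscissae of at least two points of $\xi\cap B$.

\emph{Step 3: isolated points have small coefficients.} Let $\xi^*$ consist of the isolated points of the lower bands with $x_2\le t_I^-$ and those of the upper bands with $x_2\ge t_I^+$. We claim that
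\begin{equation}\label{small}
 \sum_{x\in\xi^*}|c_x|\le2\eps^2n .
\end{equation}
Let $x\in\xi^*$ lie in a lower band. For $0<r<\delta_I$ and $t_I^-<t<t_I^-+\eps\ell_I$, formula \eqref{Dchi} and the isolation of $x$ give
\[
 c_x=D_1\psi(x_1+r,t)-D_1\psi(x_1-r,t).
\]
In the interior of $G$ we have $D_1\phi=\Phi-P_2\phi$. By \eqref{phi}, $P_2\phi$ is a function of $s$ which is uniformly continuous on $(a,b_1)$ and on $(b_1,c)$. So for small $\tau$ the corresponding difference of $D_1\phi$ has norm at most $\eps^2$. Averaging over $r$ and $t$, we obtain
\[
 |c_x|\le\eps^2+\frac1\kappa\iint_{Q_x}|D_1f|,\qquad Q_x:=(x_1-\delta_I,x_1+\delta_I)\times(t_I^-,t_I^-+\eps\ell_I).
\]
In an upper band the same bound holds with $D_0$ and the range $t_I^+-\eps\ell_I<t<t_I^+$, since $D_0\phi=\Phi$ inside $G$. The rectangles $Q_x$ are disjoint subsets of $G$, each of area $2\kappa$. By the Cauchy--Schwarz inequality the sum in \eqref{small} is at most $\eps^2n+\kappa^{-1}(2\kappa n)^{1/2}C_0\sqrt E=2\eps^2n$.

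\emph{Step 4: the remaining nodes.} Let $B$ be a band along $\Gamma_j$. For each cluster of $B$ add one node on $\Gamma_j$: over the left end of the cluster if $j\in\{0,1\}$, and over its right end if $j\in\{2,12\}$. Next go through $\xi^*\cap B$ from left to right, adding up the numbers $|c_x|$. Whenever the sum exceeds $\eps$, put a node on $\Gamma_j$ at the current abscissa and restart from zero. Then
\begin{equation}\label{stepsum}
 \sum_{x\in\xi^*\cap B,\ x_1\in J^\circ}|c_x|\le\eps\qquad\text{for every }J\in\pi_j .
\end{equation}
By \eqref{small}, the second procedure creates at most $2\eps n$ nodes in all bands together. Step 1 and the clusters containing an endpoint of their interval $I$ account for $O(\sqrt n)\le\eps n$ nodes. Every other node receives a pair of design points from its cluster. This proves the assertion on pairs.

\emph{Step 5: the error on the triangles.} Let $B$ be the band along $\Gamma_j$ over $I$, let $J\subset I$ be a step of $\pi_j$, and let $(s,t)\in T_J$. Call $(s,t)$ \emph{exceptional} if $s$ lies in a cluster of $B$. By \eqref{slab}, the exceptional points in $B$ have area at most $2\delta_I\,|\xi\cap B|\,\tau\ell_I$. Their total area is therefore at most
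\[
 2\tau\kappa n/\eps=4C_0^2\tau\eps^{-5}E .
\]
For small $\tau$ they contribute at most $\eps E$ to the left side of \eqref{keyineq}.

Suppose that $(s,t)$ is not exceptional, and let $x\in\xi$ satisfy $D_j\chi_x(s,t)\ne0$. By \eqref{local} we have $x\in B\cap\overline{T_J}$ and $x_1\in J^\circ$. If $j\in\{0,1\}$, then $x_1\ge s$. Were $x$ not isolated, the left end of its cluster would lie in $(s,x_1]\subset J^\circ$. This is impossible, since that end carries a node. If $j\in\{2,12\}$, the same argument applies to the right end. Hence $x\in\xi^*$.

Now \eqref{stepsum} gives $|D_j\psi(s,t)|\le\eps$, and Lemma \ref{fine}(b) gives $|D_jf(s,t)|\ge(w_j(s)-2\eps)_+$. Squaring, integrating and using Lemma \ref{fine}(c), we arrive at
\[
 S\big(\pi,(w-2\eps)_+\big)\le(1+\eps)E+\eps E+C\ee^{-\sqrt n}.\qedhere
\]
\end{proof}

\paragraph{The upper bound.}
The interior of $G$ is handled by a standard cubature argument; compare \citet{woz}.

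\begin{Lem}\label{bulk}
Let $\Psi\in C^1$ have compact support in $(0,\infty)^2$. There are linear combinations $\Psi_k$ of at most $k$ functions $\chi_x$, $x\in\mathbb R_+^2$, with $\|\Psi-\Psi_k\|^2=o(1/k)$. If $\Psi\in C^4$, one can achieve $O(k^{-2}\log k)$.
\end{Lem}

\begin{proof}
By scaling, let the support lie in $(0,1)^2$. We may take $k$ even. By \citet{dav} there are points $x^1,\dots,x^k\in[0,1]^2$ whose discrepancy function $d(v):=v_1v_2-k^{-1}\#\{i:x^i\le v\}$ has squared norm $O(k^{-2}\log k)$ in $L^2([0,1]^2)$.

Let $\Psi\in C^4$ and $\rho:=\partial_1\partial_2\Psi$, so that $\Psi=\int\rho(x)\chi_x\dd x$. Put $\Psi_k:=k^{-1}\sum_i\rho(x^i)\chi_{x^i}$. For $\|h\|\le1$ the function $F(x):=\rho(x)\langle h,\chi_x\rangle$ has compact support in $(0,1)^2$, and $\|\partial_1\partial_2F\|$ is bounded uniformly in $h$. Since $F(x)=\int_{v\ge x}\partial_1\partial_2F(v)\dd v$,
\[
 \langle\Psi-\Psi_k,h\rangle=\int F-\frac1k\sum_iF(x^i)=\int_{[0,1]^2}d\cdot\partial_1\partial_2F .
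\]
This proves the second statement.

If $\Psi\in C^1$ and $\tau>0$, write $\Psi$ as a smooth function plus a function with gradient at most $\tau$, both compactly supported in $(0,1)^2$. Use $k/2$ terms for the first. Approximate the second by a function constant on the cells of a square grid with $\lfloor\sqrt{k/2}\rfloor^2$ cells, which also takes at most $k/2$ terms. The squared error is at most $C\tau^2/k+o(1/k)$, and $\tau$ is arbitrary.
\end{proof}

Let $g\in C^3$ and $k:=\lfloor\eps n/20\rfloor$, and let $\Phi_k$ be given by Lemma \ref{bulk} for $\Psi=\Phi$. The functions $y$ and $z$ have bounded variation. So there are step functions $y_k$ and $z_k$, with at most $k$ jumps each, within uniform distance $O(1/k)$ of them.

In the definition of $R$, divide $[a,b_1]$ into $k$ equal parts and on each of them replace $\chi_{(u,\gamma_-(u))}$ by its value at the midpoint. This gives a combination $R_k$ of $k+1$ functions $\chi_x$ with $x\in\Gamma_{12}$. For fixed $(s,t)$, the set of $u$ with $\chi_{(u,\gamma_-(u))}(s,t)=1$ is an interval. Hence $\sup|R-R_k|=O(1/k)$.

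Choose a staircase $\pi$ with $|\pi|\le(1-\eps)n/2$ and $S(\pi,w+\eps)\le S_{(1-\eps)n/2}(w+\eps)+n^{-2}$. Add $O(1)$ nodes so that Lemma \ref{fine} applies. The functions $\Phi_k$, $y_k(s)$ and $z_k(t)$ jump only across at most $4k$ horizontal and vertical \emph{jump lines}. Make all intersections of these lines with $\Gamma$ nodes as well; there are at most $8k$ of them. With $V:=\bigcup_jV_j$, define
\begin{equation}\label{psi}
 \psi:=\Phi_k\one_{G\setminus V}+y_k(s)\one_{G^\downarrow\cup V_{12}\cup V_1}+z_k(t)\one_{G^\leftarrow\cup V_{12}\cup V_2}.
\end{equation}
Up to null sets, the three sets in \eqref{psi} are finite unions of rectangles. So $\psi=\sum_xc_x\chi_x$ almost everywhere, where $c_x$ is the alternating sum of the values of $\psi$ in the four quadrants near $x\in(0,\infty)^2$. In particular, $c_x=0$ if near $x$ the function $\psi$ is a function of $s$ plus a function of $t$.

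We count the points with $c_x\ne0$. Let $\Sigma\subset G$ be the polygonal line formed by the straight sides of the triangles.
\begin{itemize}
\item Near a point off $\Sigma$, the second term of \eqref{psi} depends only on $s$ and the third only on $t$. The first is $0$, or else it is $\Phi_k$ and the point lies in $G$. So at most $k$ points off $\Sigma$ have $c_x\ne0$, all of them in $G$.
\item A point of $\Sigma$ which is not a corner cannot lie on both a horizontal and a vertical side, since the triangles are disjoint. If it lies on a horizontal side, no vertical jump line passes through it, by the choice of nodes. Then $\psi$ locally depends only on $t$, and $c_x=0$. Vertical sides are treated in the same way.
\end{itemize}
Therefore $\psi+R_k$ is a combination of at most
\[
 2|\pi|+2k+1\le(1-\eps)n+18k+O(1)\le n
\]
functions $\chi_x$ with $x\in G$, for large $n$. Comparing \eqref{phi} with \eqref{psi}, we find
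\[
 \phi-\psi-R_k=\sum_jK_j\one_{V_j}+r,\qquad\|r\|\le\|\Phi-\Phi_k\|+O(1/k).
\]
By \eqref{dist} and Lemma \ref{fine}(a),(b),
\[
 \Delta_n\le(1+\eps)S(\pi,w+\eps)+(1+1/\eps)\|r\|^2 .
\]
Lemma \ref{bulk} now gives both forms of \eqref{upper}. \qed

\subsection{Proof of Theorem \ref{sharp}}\label{A3}

We need the following one-sided form of Zador's theorem.

\begin{Lem}\label{zador}
Let $\gamma$ be continuous and increasing on a compact interval, let $w\ge0$ be continuous, and put $L:=\int w\sqrt{\gamma'}\dd s$. For a partition $\pi$ let $s_-$ and $s_+$ be the left and right endpoints of the step containing $s$, and put $S(\pi):=\int w(s)^2(\gamma(s)-\gamma(s_-))\dd s$.
\begin{itemize}
\item[(a)] Along any sequence of partitions with mesh tending to zero, $\liminf2|\pi|S(\pi)\ge L^2$.
\item[(b)] $\limsup_{N\to\infty}2N\inf_{|\pi|\le N}S(\pi)\le L^2$.
\end{itemize}
\end{Lem}

\begin{proof}
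(a) Put $h(s):=(\gamma(s)-\gamma(s_-))/(s-s_-)$ and $\omega(s):=2(s-s_-)/(s_+-s_-)$. By the Cauchy--Schwarz inequality,
\[
 \Big(\int w\sqrt h\,\omega\dd s\Big)^2\le S(\pi)\int\frac{4(s-s_-)}{(s_+-s_-)^2}\dd s=2|\pi|S(\pi).
\]
As $h\to\gamma'$ almost everywhere, $\sqrt{h\wedge\gamma'}\to\sqrt{\gamma'}$ in $L^1$. As $0\le\omega\le2$ and $\omega$ has mean $1$ on each step, $\omega\to1$ weakly$^*$ in $L^\infty$. So the lower limit of the left side is at least $L^2$.

(b) Let $\rho$ be a continuous positive probability density with distribution function $H$. Cut at the points where $NH(s)-\theta$ is an integer, with $\theta$ uniform on $[0,1]$. There are at most $N+1$ steps, and by Fubini's theorem
\[
 S(\pi)=\int\Big(\int_s^{s_+}w(u)^2\dd u\Big)\dd\gamma(s).
\]
The inner integral is $(w(s)^2/\rho(s)+o(1))(H(s_+)-H(s))$, uniformly in $s$ and $\theta$. The last factor has mean at most $1/(2N)$. Hence the upper limit in (b) is at most
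\begin{equation}\label{rho}
 \int\rho\dd s\int\frac{w^2}{\rho}\dd\gamma .
\end{equation}
By homogeneity this holds for every continuous positive $\rho$. By approximation in $L^1({\mathrm d}s+{\mathrm d}\gamma)$ it holds for every Borel $\rho$ with values in some $[1/r,r]$. Take $\rho=r$ on a Lebesgue null set carrying the singular part of ${\mathrm d}\gamma$. Elsewhere let $\rho$ be $w\sqrt{\gamma'}$ truncated to $[1/r,r]$. Each factor in \eqref{rho} is then at most $L+O(1/r)$. Let $r\to\infty$.
\end{proof}

After reflections, the lemma applies to each $\Gamma_j$ and to its subarcs. For arbitrary continuous nonnegative weights $w$, define $\Lambda(w)$ by \eqref{Lambda}. Then
\begin{equation}\label{SN}
 \lim_{N\to\infty}2NS_N(w)=\Lambda(w)^2 .
\end{equation}
For the lower bound, add $o(N)$ nodes to make the mesh tend to zero, apply (a) on each arc, and use the Cauchy--Schwarz inequality. For the upper bound, apply (b), sharing the steps among the arcs in positive proportions which approach those of the four terms of $\Lambda(w)$. If $\Lambda(w)=0$, any positive proportions will do. Inserting \eqref{SN} in Theorem \ref{main} and letting $\eps\to0$, we obtain $n\Delta_n\to\Lambda^2$.

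Now let $\Lambda>0$ and $n\Delta(\xi_n)\to\Lambda^2$. Pass to a subsequence along which $n^{-1}\sum_{x\in\xi_n}\delta_x$ converges weakly to a measure $\mu$, necessarily of mass at most one. Let $\Gamma^1$ be a closed subarc of some $\Gamma_j$, and complete it to a division of the four arcs into subarcs $\Gamma^1,\dots,\Gamma^l$.

Fix $\eps$ and take the staircases of Lemma \ref{key}. Add $o(n)$ nodes, including the endpoints of the $\Gamma^i$, so that the mesh tends to zero. Let $N^i$ be the number of steps on $\Gamma^i$, and let $S^i$ be their contribution to the left side of \eqref{keyineq}. Along a further subsequence, $2N^i/n\to d_i$ and $nS^i\to e_i$. Lemmas \ref{key} and \ref{zador}(a) give
\[
 \sum_id_i\le1+6\eps,\qquad\sum_ie_i\le(1+2\eps)\Lambda^2,\qquad\sqrt{d_ie_i}\ge\lambda(\Gamma^i)-C\eps .
\]
The pairs in Lemma \ref{key} give
\[
 d_1\le\mu\{x:\operatorname{dist}(x,\Gamma^1)\le C\eps\}+6\eps .
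\]
Let $\eps\to0$ along a sequence for which all $d_i$ and $e_i$ converge. The limits satisfy $d_1\le\mu(\Gamma^1)$ and
\[
 \Lambda=\sum_i\lambda(\Gamma^i)\le\sum_i\sqrt{d_ie_i}\le\Big(\sum_id_i\sum_ie_i\Big)^{1/2}\le\Lambda .
\]
Equality throughout forces $e_i=\Lambda^2d_i$ and $d_i=\lambda(\Gamma^i)/\Lambda$. Thus $\mu(\Gamma^1)\ge\lambda(\Gamma^1)/\Lambda$ for every closed subarc, and so $\mu\ge\lambda/\Lambda$. Comparing masses gives $\mu=\lambda/\Lambda$. \qed

\medskip
To verify Remark \ref{grid}, let $\xi$ have $k$ distinct abscissae. Put nodes over all of them on the lower and the upper boundary, and add $O(1)$ nodes so that Lemma \ref{fine} applies. By \eqref{local}, $D_j\chi_x=0$ on $V_j$ for all $x\in\xi$. Lemma \ref{fine} then gives $(1+\eps)\Delta(\xi)\ge S_{2k+O(1)}((w-\eps)_+)$, and \eqref{SN} yields the claim.

\subsection{Proof of Theorem \ref{rates}}

The weights are bounded above and bounded away from zero. So \eqref{order} follows from Theorem \ref{main} once we know that $\Delta_n\ge C^{-1}n^{-2}\log n$. This is the orthogonal function argument of \citet{roth}, in the form used for cubature \citep[Section 8]{dtu}.

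Some component of $\partial_1\partial_2\Phi$ has constant sign and modulus at least $\rho_0>0$ on an axis-parallel square inside $G$. Let $|\xi|\le n$ and $2n\le2^k<4n$. There are $k+1$ dyadic divisions of the square into $2^k$ congruent rectangles. In each of them, at least $2^{k-1}$ rectangles $Q$ have no design point in their interior. Let $h_Q$ be the product Haar function of such a rectangle, with values $\pm1$ on $Q$. These functions are mutually orthogonal.

The function $x\mapsto\langle h_Q,\chi_x\rangle$ is a product of two tent functions. It vanishes outside the interior of $Q$ and has integral $|Q|^2/16$. Hence $h_Q$ is orthogonal to $\chi_x$ for all $x\in\xi$, and integration by parts gives $|\langle\phi,h_Q\rangle|\ge\rho_0|Q|^2/16$. By \eqref{dist} and Bessel's inequality,
\[
 \Delta(\xi)\ge(k+1)2^{k-1}\rho_0^2|Q|^3/256\ge C^{-1}n^{-2}\log n .
\]

It remains to show that $S_N(1)\asymp N^{-\vartheta}$ for $G_\varrho$. By symmetry it suffices to consider staircases below the graph of $F_\varrho$. Over a dyadic interval this graph is an affine copy of the whole graph. Halving the interval replaces its bounding rectangle by two, with areas multiplied by $\varrho/2$ and $(1-\varrho)/2$.

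Given $0<\delta<1$, keep halving each interval until its rectangle has area at most $\delta$. The final areas lie in $(\varrho\delta/2,\delta]$. By \eqref{theta}, their powers with exponent $1/(1+\vartheta)$ add up to one. So the number $N_\delta$ of final intervals satisfies $N_\delta\asymp\delta^{-1/(1+\vartheta)}$. Used as steps, these intervals give triangles of total area at most $\delta N_\delta\asymp N_\delta^{-\vartheta}$.

Conversely, if a partition has at most $N_\delta/2$ steps, then at least $N_\delta/2$ of the final intervals lie within a single step. For each of them, the part of its rectangle below the graph lies in a triangle, up to a null set. That part is the fraction $\int_0^1F_\varrho=\varrho$ of the rectangle. The triangles thus have total area at least $\varrho^2\delta N_\delta/4\asymp N_\delta^{-\vartheta}$. Taking for $\delta$ suitable constant multiples of $N^{-1-\vartheta}$ completes the proof. \qed

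\subsection{Proof of Theorem \ref{OU}}\label{A5}

As in \citet{bs}, we reduce to the Wiener sheet by a time change. Let $u_\alpha(s):=\ee^{2\alpha s}/(2\alpha)$ if $U=\widetilde X$, and $u_\alpha(s):=(\ee^{2\alpha s}-1)/(2\alpha)$ if $U=X$. In both cases $u_\alpha$ is positive on $(0,\infty)$ with derivative $\ee^{2\alpha s}$, and $U$ has the law of
\[
 \sigma\ee^{-\alpha s-\beta t}\,W\big(u_\alpha(s),u_\beta(t)\big).
\]
The map $(s,t)\mapsto(u,v):=(u_\alpha(s),u_\beta(t))$ takes $G$ onto a domain of the same type. It preserves designs, staircases and their triangles. It turns \eqref{model} into a model driven by $W$, with the same information matrices and with regression function
\[
 \tilde g(u,v):=\sigma^{-1}\ee^{\alpha s+\beta t}g(s,t).
\]
For a function $h$ of $s$ we have
\begin{gather*}
 \partial_u(\ee^{\alpha s}h)=\ee^{-\alpha s}(\partial_1+\alpha)h,\qquad (\partial_u-1/u)(\ee^{\alpha s}h)=\ee^{-\alpha s}(\partial_1-\kappa_1)h,\\
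 \partial_u^2(\ee^{\alpha s}h)=\ee^{-3\alpha s}(\partial_1^2-\alpha^2)h,
\end{gather*}
because $\ee^{2\alpha s}/u_\alpha(s)=\alpha+\kappa_1$. The same holds in the second variable. So at corresponding boundary points, the weights \eqref{weights} of $\tilde g$ equal $\ee^{-\alpha s-\beta t}$ times the weights defined by the operators of Theorem \ref{OU}. The third identity translates the condition on $\partial_1^2\partial_2^2\tilde g$.

The area element is multiplied by $\ee^{2\alpha s+2\beta t}$, and the element $|\gamma_j'|^{1/2}\dd s$ by $\ee^{\alpha s+\beta t}$. Hence the measures $\lambda$ of the two models correspond exactly, and Theorem \ref{sharp} and Remark \ref{grid} carry over. The factor $\ee^{\alpha s+\beta t}$ is bounded above and bounded away from zero on $G$. So $S_N(1)$ changes by a bounded factor, and Theorem \ref{rates} carries over.

Finally, the oscillation of $\ee^{\alpha s+\beta t}$ on a triangle tends to zero with the mesh. Any prescribed mesh is reached by adding $O(1)$ nodes, which increases neither of the two weighted areas. Thus \eqref{lower} and \eqref{upper} for the transformed model, used with a sufficiently small number in place of $\eps$, imply \eqref{lower} and \eqref{upper} for the original one. \qed

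\begin{thebibliography}{99}

\bibitem[Arat\'o(1997)]{arato} Arat\'o, N. M. (1997). Mean estimation of Brownian sheet. \emph{Comput. Math. Appl.} 33, 13--25.

\bibitem[Auger et al.(2009)]{abbz} Auger, A., Bader, J., Brockhoff, D. and Zitzler, E. (2009). Theory of the hypervolume indicator: optimal $\mu$-distributions and the choice of the reference point. In \emph{Foundations of Genetic Algorithms (FOGA 2009)}, ACM, 87--102.

\bibitem[Baran(2017)]{baran} Baran, S. (2017). K-optimal designs for parameters of shifted Ornstein--Uhlenbeck processes and sheets. \emph{J. Statist. Plann. Inference} 186. arXiv:1604.05489.

\bibitem[Baran et al.(2003)]{bpz03} Baran, S., Pap, G. and van Zuijlen, M. (2003). Estimation of the mean of stationary and nonstationary Ornstein--Uhlenbeck processes and sheets. \emph{Comput. Math. Appl.} 45, 563--579.

\bibitem[Baran et al.(2011)]{bpz11} Baran, S., Pap, G. and van Zuijlen, M. (2011). Parameter estimation of a shifted Wiener sheet. \emph{Statistics} 45, 319--335.

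\bibitem[Baran and Sikolya(2012)]{bs} Baran, S. and Sikolya, K. (2012). Parameter estimation in linear regression driven by a Gaussian sheet. \emph{Acta Sci. Math. (Szeged)} 78. arXiv:1111.2205.

\bibitem[Baran et al.(2015)]{bss} Baran, S., Sikolya, K. and Stehl\'{\i}k, M. (2015). Optimal designs for the methane flux in troposphere. \emph{Chemometr. Intell. Lab. Syst.} 146. arXiv:1404.1839.

\bibitem[Baran and Stehl\'{\i}k(2015)]{bst} Baran, S. and Stehl\'{\i}k, M. (2015). Optimal designs for parameters of shifted Ornstein--Uhlenbeck sheets measured on monotonic sets. \emph{Statist. Probab. Lett.} 99. arXiv:1312.0099.

\bibitem[Dalang and Walsh(1992)]{dw} Dalang, R. C. and Walsh, J. B. (1992). The sharp Markov property of the Brownian sheet and related processes. \emph{Acta Math.} 168, 153--218.

\bibitem[Davenport(1956)]{dav} Davenport, H. (1956). Note on irregularities of distribution. \emph{Mathematika} 3, 131--135.

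\bibitem[Dette et al.(2019)]{dpz} Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2019). Prediction in regression models with continuous observations. arXiv:1908.04106.

\bibitem[D\~ung et al.(2018)]{dtu} D\~ung, D., Temlyakov, V. and Ullrich, T. (2018). \emph{Hyperbolic Cross Approximation}. Birkh\"auser. arXiv:1601.03978.

\bibitem[Graf and Luschgy(2000)]{gl} Graf, S. and Luschgy, H. (2000). \emph{Foundations of Quantization for Probability Distributions}. Lecture Notes in Math. 1730, Springer.

\bibitem[Kesseb\"ohmer et al.(2022)]{knz} Kesseb\"ohmer, M., Niemann, A. and Zhu, S. (2022). Quantization dimensions of compactly supported probability measures via R\'enyi dimensions. arXiv:2205.15776.

\bibitem[Micchelli and Wahba(1979)]{mw} Micchelli, C. A. and Wahba, G. (1979). Design problems for optimal surface interpolation. Technical Report 565, Department of Statistics, University of Wisconsin.

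\bibitem[Novak(2023)]{novak} Novak, E. (2023). Optimal algorithms for numerical integration: recent results and open problems. arXiv:2307.06787.

\bibitem[Parzen(1961)]{parzen} Parzen, E. (1961). An approach to time series analysis. \emph{Ann. Math. Statist.} 32, 951--989.

\bibitem[Ritter(1996)]{ritter} Ritter, K. (1996). Asymptotic optimality of regular sequence designs. \emph{Ann. Statist.} 24, 2081--2096.

\bibitem[Roth(1954)]{roth} Roth, K. F. (1954). On irregularities of distribution. \emph{Mathematika} 1, 73--79.

\bibitem[Sacks and Ylvisaker(1966)]{sy} Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. \emph{Ann. Math. Statist.} 37, 66--89.

\bibitem[Salem(1943)]{salem} Salem, R. (1943). On some singular monotonic functions which are strictly increasing. \emph{Trans. Amer. Math. Soc.} 53, 427--439.

\bibitem[Wo\'zniakowski(1991)]{woz} Wo\'zniakowski, H. (1991). Average case complexity of multivariate integration. \emph{Bull. Amer. Math. Soc.} 24, 185--194.

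\bibitem[Ylvisaker(1975)]{ylv} Ylvisaker, D. (1975). Designs on random fields. In \emph{A Survey of Statistical Design and Linear Models}, North-Holland, 593--607.

\end{thebibliography}

\end{document}
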